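# Central Limit Theorems without Mixing for Localized Statistics of Random Fields under Stochastic Sampling Design

Claude

*Autonomous unpublished manuscript*

**Abstract:** Limit theorems for kernel estimators at irregularly spaced sites usually rest on a mixing condition. We show that the irregularity of the sites can replace it. Draw $n$ sites independently from a bounded density on the unit cube and then hold them fixed. With high probability, this one design yields a central limit theorem simultaneously for all stationary fields of second moment at most one that are bounded by $o(\sqrt n)$, mean-square Hölder at scale $\ell$, and nonzero with probability at most $\min(1,n\ell^d)$ divided by a large power of $\log n$. Sums are centered at the spatial average, and the approximating law is a normal variance mixture. Neither mixing nor ergodicity is assumed. The threshold $n\ell^d$ cannot be improved in general, apart from the logarithmic factor, and the statement fails on a regular grid. We deduce weak convergence of conditional $U$-processes with functional covariates, at one location and around the smoothed regression, uniformly over locally stationary models constrained only through one-site and two-site laws. This application needs a covariance condition, which limits the infill rate, and a Hilbertian class of kernels, such as a Sobolev ball on a compact response space.

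**Keywords:** conditional $U$-processes; functional data; random fields; irregularly spaced data; central limit theorem

**MSC:** 60F05; 60F17; 60G60; 62G08; 62M30

## 1. Introduction

Kernel regression averages the responses whose covariates lie near a given point. Stute [1] extended it to functions of several responses, and called the resulting estimators conditional $U$-statistics. When the covariates are curves, the proportion of observations that enter the average is a small-ball probability, which is typically minute [2,3].

For spatial data, a standard model of irregular sampling draws the sites independently and carries out inference conditionally on them. Lahiri [4] proved central limit theorems in this setting, Kurisu [5] treated locally stationary regression, and Kurisu, Kato and Shao [6] treated high-dimensional means. Bouzebda and Soukarieh [7] studied conditional $U$-processes of functional random fields under $\beta$-mixing. They asked whether mixing can be relaxed to weak dependence or ergodicity.

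The usual assumptions all constrain the joint law of arbitrarily many observations. This is true of mixing, which remains the working hypothesis for spatial functional data [8]. It is also true of martingale conditions [9], moment contraction [10] and Gaussian subordination [11]. For equally spaced observations, covariance conditions alone do not give a central limit theorem [12,13]. For curves, however, $\beta$-mixing is a severe requirement. It fails even for a Gaussian field with separable exponential covariance (Section 5.2).

Our objective is to show that, for localized statistics at random sites, stationarity is the only many-site assumption needed. Let $\xi$ be a stationary field that is nonzero with probability at most $q$ and varies on the length scale $\ell$. The summands of a kernel estimator form such a field. Theorem 1 states that, when $q$ is logarithmically smaller than $\min(1,n\ell^d)$, a typical design makes the centered sum of **every** such field, subject to a Lindeberg bound, approximately mixed normal. The law of the field may be chosen after the sites are known. Proposition 2 shows that this fails when $q$ is a constant multiple of $n\ell^d$, and that it fails on a grid.

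Theorem 2 gives the corresponding result for conditional $U$-processes under an additional two-site covariance condition. It answers the question of [7] for Hilbertian classes of kernels at a single location. It does not cover the VC-subgraph classes of [7], and Remark 2 explains why two-site conditions cannot.

Randomization is known to produce Gaussian limits. Sudakov [14] and Diaconis and Freedman [15] showed this for random weights. Bobkov [16] showed it for sums of uncorrelated variables over most subsets of indices. In these results the exceptional weights or subsets depend on the law of the variables. Tempelman [17] and Davydov and Tempelman [18] proved limit theorems for stationary fields at random sites, with the centering used here, but their probabilities are taken over the sites. These are the closest results we know. None of them gives a design that works throughout a model class, which is what uniform coverage at the observed sites requires.

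The proof uses stationarity to average over translations of the design. This reduces the problem to the empirical distribution of the entries of a random convolution, uniformly over sparse inputs. For subgaussian filters the second moment of that distribution is controlled in [19]. For Gaussian filters the first absolute moment is controlled in [20], up to sparsity about the square root of the dimension. We need the whole distribution, for a sparse multinomial filter, up to nearly the largest possible sparsity. We borrow a multiscale use of Maurey's method from Bourgain [21] and Haviv and Regev [22], and a pigeonhole argument familiar from arithmetic regularity [23]. These are combined with a concentration inequality (Lemma 2) that lets us replace frequency bands by Gaussian variables one at a time.

Section 2 sets out the framework. Section 3 contains the main theorem, Section 4 treats conditional $U$-processes, and Section 5 gives applications. Section 6 concludes. The proofs are in Section 7, and the standard tools they use are stated in Appendix A.

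## 2. The Functional Framework

### 2.1. Notation

We write $P_S$ and $E_S$ for probability and expectation over the design. The symbols $\mathbb P$, $\mathbb E$, $o_{\mathbb P}$ and $O_{\mathbb P}$ refer to the field, with the sites held fixed. Fields are jointly measurable, and "stationary" means strictly stationary. We put $L=\log n$ and denote the bounded Lipschitz distance between laws by $d_{BL}$. Constants $C$ may change from line to line. An exponent $\gamma\in(0,2]$ is fixed throughout.

### 2.2. Sampling Design

The sites are $s_j=A_nS_j$, $j\le n$, where $S_1,S_2,\dots$ are i.i.d. on $[0,1]^d$. Their density $f_S$ is continuous and positive at a fixed $u\in(0,1)^d$. The sampling intensity is $\lambda_n=n/A_n^d$. The spatial bandwidth satisfies $b_n\to0$ and $\nu_n:=nb_n^d\ge n^{a_0}$ for some $a_0>0$. The spatial kernel $\bar K:\mathbb R^d\to[0,1]$ vanishes outside $[-\frac12,\frac12]^d$ and has positive integral.

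### 2.3. The Model and the Estimator

We observe $Z_{s,A_n}=(X_{s,A_n},Y_{s,A_n})\in\mathcal H\times\mathcal Y$ at the sites, where $(\mathcal H,\mathrm{dist})$ is a semi-metric space. A *model* at stage $n$ consists of this field, a stationary field $Z(s)=(X(s),Y(s))$ approximating it near $A_nu$, points $x_1,\dots,x_m\in\mathcal H$, and a bandwidth $h$.

Let $K:[0,\infty)\to[0,1]$ vanish outside $[0,1]$. Put
$$
\omega_k(x)=\frac{K(\mathrm{dist}(x_k,x)/h)}{\mathbb EK(\mathrm{dist}(x_k,X(0))/h)},\qquad
W_{kj}=\frac{\bar K((u-S_j)/b_n)\,\omega_k(X_{s_j,A_n})}{\sum_i\bar K((u-S_i)/b_n)\,\omega_k(X_{s_i,A_n})}.
$$
The expectations are assumed positive, and they cancel in $W_{kj}$. With $Y_j=Y_{s_j,A_n}$ and $I_n^m$ the set of $m$-tuples of distinct indices, the conditional $U$-statistic is
$$
\hat r_n(\varphi)=\frac{\sum_{\mathbf i\in I_n^m}\varphi(Y_{i_1},\dots,Y_{i_m})\prod_kW_{ki_k}}{\sum_{\mathbf i\in I_n^m}\prod_kW_{ki_k}},\qquad 0/0=0.
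$$
Its target is the smoothed regression
$$
r_h(\varphi)=\int\varphi\,d(P_1\otimes\dots\otimes P_m),\qquad P_k(dy)=\mathbb E[\omega_k(X(0));\,Y(0)\in dy].
$$
Let $\varphi_k$ be obtained by integrating out all arguments of $\varphi$ except the $k$th, and set
$$
\psi_\varphi(x,y)=\sum_k\omega_k(x)\{\varphi_k(y)-r_h(\varphi)\}.
$$

### 2.4. Classes of Functions

Fix a standard probability space $(\Theta,\pi)$, and regard $H=L^2(\pi;\mathbb C)$ as a real Hilbert space. Fix measurable functions $g_k:\mathcal Y\times\Theta\to\mathbb C$ with $|g_k|\le1$, such that the functions $g_k(y)=g_k(y,\cdot)$, $y\in\mathcal Y$, form a relatively compact subset of $H$. The *Hilbertian class* $\mathcal F$ consists of the kernels
$$
\varphi_\alpha(y_1,\dots,y_m)=\mathrm{Re}\int\alpha\prod_kg_k(y_k)\,d\pi,\qquad\|\alpha\|_H\le1.
$$

For example, let $\mathcal Y\subset\mathbb R^r$ be compact, $g_k(y,\vartheta)=e^{i\vartheta_k\cdot y}$, and $\pi(d\vartheta)\propto(1+|\vartheta|^2)^{-\sigma}d\vartheta$. Then $\mathcal F$ is a Sobolev ball, of any order $\sigma>rm/2$. A Gaussian $\pi$ accommodates responses in a compact subset of a Hilbert space. A finite $\Theta$ gives, up to scaling, conditional variances and covariances of bounded responses.

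### 2.5. Conditions and Comments

Let $\mathcal B$ be the union of the closed balls $B(x_k,h)$, and put $\zeta(x,y)=(\omega_k(x),\omega_k(x)g_k(y))_{k\le m}\in(\mathbb R\times H)^m$.

**Assumption 1** (Rates). The positive sequences $\tau_n,q_n,\ell_n,\varepsilon_n$ satisfy $\varepsilon_n\to0$, $n_{\rm e}:=\nu_n/\tau_n\to\infty$, and
$$
q_n/\min(1,\lambda_n\ell_n^d)=O(L^{-c})\quad\text{for every }c.
$$

**Assumption 2** (Model class). $\mathcal P_n$ is the set of all models with the following properties.

- **(M1)** $\mathbb E\,\omega_k(X(0))^2\le\tau_n$ and $\sup\omega_k\le\varepsilon_n\sqrt{\nu_n\tau_n}$ for each $k$.
- **(M2)** $\mathbb P(X(0)\in\mathcal B)\le q_n$, and $\mathbb E\|\zeta(Z(s))-\zeta(Z(0))\|^2\le\tau_n(|s|/\ell_n)^\gamma$ for all $s$.
- **(M3)** There is a function $\varrho$ with $\lambda_n\int_{|s|_\infty\le A_nb_n}\varrho(s)\,ds\le\varepsilon_n$ such that
$$|\mathrm{Cov}(f(Z(0)),f(Z(s)))|\le\varrho(s)\,\mathbb Ef(Z(0))^2$$
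for every bounded real $f$ vanishing off $\mathcal B\times\mathcal Y$.
- **(M4)** $\mathbb E\|\zeta(Z_{s,A_n})-\zeta(Z(s))\|\le\varepsilon_n/\sqrt{n_{\rm e}}$ whenever $|s/A_n-u|_\infty\le b_n/2$.

*Comments.* Each condition involves at most two sites. Condition (M1) is of Lindeberg type. For the uniform kernel, $\tau_n$ is the reciprocal of a small-ball probability, and $n_{\rm e}$ is the usual effective sample size.

Condition (M2) and Assumption 1 require visits to $\mathcal B$ to be rare relative to the scale on which the weights vary. Functional covariates help here, since $q_n$ is typically exponentially small in a power of $1/h$.

Condition (M3) says that a single visit to $\mathcal B$ seldom covers two sites. It permits $\lambda_n\to\infty$ only as far as $\int\varrho$ decreases. Condition (M4) combines local stationarity with undersmoothing in space, and is void for stationary observations.

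## 3. Uniform Normal Approximation for a Fixed Design

### 3.1. Translates of a Random Design

Let $G$ be an abelian group of order $N$. Norms of functions on $G$ refer to the uniform probability measure. Let $(a_j,w_j)$, $j\le n$, be i.i.d. in $G\times[-1,1]$, with $P_S(a_1=a)\le B/N$ for all $a$. For $x:G\to\mathbb R$, define
$$
Tx(t)=\frac1{\sqrt n}\sum_{j=1}^n\{w_jx(a_j+t)-E_S\,w_1x(a_1+t)\},\qquad V_x(t)=E_S\,w_1^2x(a_1+t)^2 .
$$

**Proposition 1.** *For $B\ge1$ and $\varepsilon\in(0,1)$ there are constants $c$ and $n_0$ with the following property. Let $n\ge n_0$, $N\le n^3$, $G_0\subset G$ and $q\le L^{-c}\min(1,n/N)$. With $P_S$-probability at least $1-e^{-2L^2}$, every $x:G\to\mathbb R$ supported on at most $qN$ points satisfies:*

*(i) $\|Tx\|_2\le2\|x\|_2$;*

*(ii) if $\|x\|_2\le1/\varepsilon$ and $\|x\|_\infty\le\sqrt n/c$, then*
$$
\Big|\frac1N\sum_{t\in G_0}\big(e^{iTx(t)}-e^{-V_x(t)/2}\big)\Big|\le\varepsilon .
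$$

### 3.2. Stationary Fields

Let $U_1,\dots,U_n$ be i.i.d. on $[0,1)^d$ with density $p\le B$, and let $w:[0,1)^d\to[-1,1]$ be measurable. Let $\Xi(q,\ell)$ be the set of all stationary fields $\xi$ on $\mathbb R^d$, with values in a separable real Hilbert space, such that
$$
\mathbb E\|\xi(0)\|^2\le1,\qquad\mathbb P(\xi(0)\ne0)\le q,\qquad\mathbb E\|\xi(s)-\xi(0)\|^2\le(|s|/\ell)^\gamma\ \text{ for all }s.
$$
Define
$$
\mathbb G\xi=\frac1{\sqrt n}\sum_{j=1}^n\Big\{w(U_j)\xi(U_j)-\int w\,\xi\,p\Big\},
$$
and, for real $\xi$, $V(\xi)=\int w^2\xi^2p$.

**Theorem 1.** *For $\varepsilon\in(0,1)$ there are $c$ and $n_0$, depending only on $(B,\gamma,d,\varepsilon)$, with the following property. If $n\ge n_0$ and*
$$
1/n\le q\le L^{-c}\min(1,n\ell^d),\tag{1}
$$
*then there is a set of designs of $P_S$-probability at least $1-e^{-L^2}$ on which, simultaneously for all $\xi\in\Xi(q,\ell)$:*

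*(i) $\mathbb E\min(1,\|\mathbb G\xi\|^2)\le2^{d+3}\,\mathbb E\|\xi(0)\|^2+\varepsilon$;*

*(ii) if $\xi$ is real and $|\xi|\le\sqrt n/c$, then*
$$
\sup_{|\theta|\le1/\varepsilon}\big|\mathbb Ee^{i\theta\mathbb G\xi}-\mathbb Ee^{-\theta^2V(\xi)/2}\big|\le\varepsilon .
$$

The exceptional probabilities are summable, so the conclusions hold eventually along almost every sequence of designs. Whenever $V(\xi)$ concentrates at a constant, the limit is normal. Theorem 1 assumes no decay of correlations and places no upper bound on the number of sites per correlation volume.

### 3.3. Sharpness

**Proposition 2.** *Let $\gamma=1$, $w=p=1$, $a\in(0,1)$ and $\ell^d=n^{-1-a}$. There is a constant $C=C(a,d)$ for which the following hold.*

*(i) There are real fields $\xi_n$, depending on the design, such that $\xi_n\in\Xi(n\ell^d,\ell/C)$ and $|\xi_n|\le Cn^{a/2}$ with $P_S$-probability tending to one, but*
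$$
E_S\big[\mathbb Ee^{i\mathbb G\xi_n}-\mathbb Ee^{-V(\xi_n)/2}\big]\to e^{-1/2}-e^{-1/4}\neq0 .
$$

*(ii) Let $n=k^d$, replace the sites by the grid $k^{-1}\mathbb Z^d\cap[0,1)^d$, and let $q=n^{-(1+a)/2}$. There are real fields $\xi_n\in\Xi(q,\ell/C)$ with $|\xi_n|\le q^{-1/2}$ such that $V(\xi_n)\to1$ and $\mathbb G\xi_n\to0$ in probability.*

By (i), the factor $L^{-c}$ in (1) cannot be replaced by a large constant. In (ii), condition (1) holds with a polynomial margin, so the irregularity of the sites is essential.

## 4. Weak Convergence of Conditional $U$-Processes

For a model in $\mathcal P_n$, let $\mathbb W_n$ be the tight centered Gaussian process on $\mathcal F$ with covariance
$$
\sigma_0^2\,\tau_n^{-1}\,\mathbb E[\psi_\varphi(Z(0))\psi_{\varphi'}(Z(0))],\qquad\sigma_0^2=\frac{\int\bar K^2}{f_S(u)(\int\bar K)^2}.
$$
This is the covariance that independent observations would give.

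**Theorem 2.** *In the framework of Section 2, under Assumptions 1 and 2, $P_S$-almost every sequence $(S_j)$ satisfies*
$$
\sup_{\mathcal P_n}\ d_{BL}\Big(\sqrt{n_{\rm e}}\,(\hat r_n-r_h),\ \mathbb W_n\Big)\longrightarrow0,
$$
*where the laws are taken in $\ell^\infty(\mathcal F)$ with the sites held fixed.*

**Remark 1.** The supremum ranges over the law of the field, the curves $x_k$ and the bandwidth $h$. The difference between $r_h$ and the unsmoothed regression is a deterministic bias. The latter may be used as the center whenever this bias is $o(n_{\rm e}^{-1/2})$ uniformly.

**Remark 2.** A VC condition cannot replace the condition on $\mathcal F$. Use the classical pairwise independent construction [24]. Give cell $i$ of a randomly shifted grid the response $\eta+\iota(i)\eta'$, where $\eta,\eta'$ are independent and uniform on the plane over a large prime field, and $\iota$ is an additive map from $\mathbb Z^d$ to that field, injective on a large cube. On that cube the responses have the two-site laws of independent labels. Yet they all lie on one line. Lines have arbitrarily small probability and form a class of VC dimension two, so even uniform consistency fails.

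## 5. Applications

### 5.1. Confidence Intervals

Define $\hat\varphi_k$ like $\varphi_k$, with $\sum_jW_{lj}\delta_{Y_j}$ in place of $P_l$. The variance estimator for independent data is
$$
\hat\sigma_n^2(\varphi)=\sum_j\Big(\sum_kW_{kj}\{\hat\varphi_k(Y_j)-\hat r_n(\varphi)\}\Big)^2 .
$$

**Corollary 1.** *Under the conditions of Theorem 2, fix $v_0>0$. For almost every design, $(\hat r_n(\varphi)-r_h(\varphi))/\hat\sigma_n(\varphi)$ converges in law to $N(0,1)$, uniformly over all models in $\mathcal P_n$ and all $\varphi\in\mathcal F$ with $\mathbb E\psi_\varphi(Z(0))^2\ge v_0\tau_n$.*

The ordinary normal interval for $r_h(\varphi)$ therefore has uniformly correct asymptotic coverage at the observed sites. No block length or long-run variance is needed.

### 5.2. A Functional Field That Is Not $\beta$-Mixing

Let $X$ be a centered Gaussian field in $L^2[0,1]$ with covariance $\rho(s-t)\Gamma$, where $\rho(s)=e^{-|s|}$ and $\Gamma$ is the Brownian covariance. Let $\eta_i(s)$ be its standardized Karhunen–Loève scores. Then $r^{-1}\sum_{i\le r}\eta_i(0)\eta_i(s)\to\rho(s)$ almost surely, whereas the limit is zero under the product of the marginal laws. The $\beta$-coefficient between $X(0)$ and $X(s)$ is therefore one at every distance.

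Let $X'$ be an independent standard Gaussian field with correlation $\rho$. Let $Y(s)$ be a function of $(X(s),X'(s))$ such that each $g_k(Y(s))$ is Lipschitz in that pair. Take
$$
Z_{s,A_n}=Z(s),\quad\lambda_n=1,\quad\nu_n=n^{a_0},\quad x_k=0,\quad K(v)=(1-v)_+,\quad h^{-2}=8aL,
$$
with $0<a<a_0<1$.

Since $\log\mathbb P(\|X(0)\|\le h)\sim-1/(8h^2)$ [25], the small-ball probability $q_n$ and the first two moments of $K(\|X(0)\|/h)$ are all $n^{-a+o(1)}$. This gives (M1), with $\tau_n=\mathbb E\omega_1^2=n^{a+o(1)}$. Gaussian tails of the increments give
$$
\mathbb E\|\zeta(Z(s))-\zeta(Z(0))\|^2\le C\,(\sup\omega_1)^2h^{-2}\,|s|\,q_n\log(e/q_n).
$$
Hence (M2) and Assumption 1 hold with $\gamma=1$ and $\ell_n=n^{-o(1)}$. By Lemma A4 and Hölder's inequality we may take
$$
\varrho(s)=\min\big\{\rho(s),\,2q_n^{(1-\rho(s))/(1+\rho(s))}\big\},
$$
and (M3) follows by dominated convergence.

Theorem 2 thus applies to this field. It also applies, with the same null set of designs, to every stationary field that has the same two-site laws.

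## 6. Concluding Remarks

For rare events at random sites, the design supplies the Gaussian behavior that is usually extracted from mixing. Assumptions on dependence are needed only to compare spatial averages with expectations, and a variance bound suffices for that.

We have not optimized the constants. The exponent $c$ in (1) grows as $\varepsilon\to0$, so the proof gives only a logarithmic rate of approximation. We do not know whether $q=o(\min(1,n\ell^d))$ is enough. When (M3) fails, Theorem 1 still describes the fluctuation around the spatial average, but the law of that average requires further assumptions.

## 7. Mathematical Developments

### 7.1. Preliminaries

In this subsection and the next we work in the setting of Proposition 1, with $n$ large. Write $\hat x(\chi)=N^{-1}\sum_ax(a)\bar\chi(a)$. Norms of $\hat x$ refer to counting measure. Parseval's identity and averaging over $t$ give, for $r=1,2$,
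$$
\|E_S\,w_1^ry(a_1+\cdot)\|_2\le B\|\hat y\|_\infty,\qquad E_S\|Ty\|_2^2\le\|y\|_2^2,\qquad\|V_y-V_{y'}\|_1\le\|y^2-y'^2\|_1.\tag{2}
$$

The second inequality of the next lemma is a form of the Rudelson–Vershynin bound for sampled Fourier matrices [26].

**Lemma 1.** *There is an event $\mathcal G$, with $P_S(\mathcal G^c)\le e^{-3L^2}$, on which the following hold for all intervals $I\subset\{1,\dots,n\}$, all characters $\chi$ and all $f:G\to\mathbb R$:*
$$
\Big|\sum_{j\in I}\{w_j\chi(a_j)-E_Sw_1\chi(a_1)\}\Big|\le4L\sqrt{|I|},\tag{3}
$$
$$
\sum_jf(a_j)^2\le C\big(n\|f\|_2^2+L^3\|\hat f\|_1^2\big).\tag{4}
$$

**Proof.** By Hoeffding's inequality, (3) fails with probability at most $4n^2Ne^{-4L^2}$.

For (4), normalize so that $\|\hat f\|_1=1$. Then $|f|\le1$, and $f$ lies in the convex hull of the functions $\pm2\,\mathrm{Re}\chi$ and $\pm2\,\mathrm{Im}\chi$. Let $\rho$ run through $\frac12,\frac14,\dots$, down to the first value below $n^{-1/2}$. Apply Lemma A1 with precision $\rho/4$, and threshold the moduli of the approximants at $3\rho/4$. This gives a list of at most $\exp(CL^2/\rho^2)$ sets such that each $f$ has a set $F$ in the list with
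$$
\{|f|>\rho\}\subset F\subset\{|f|>\rho/2\}.
$$
The number of $a_j$ in a given $F$ exceeds $2nP_S(a_1\in F)+v$ with probability at most $e^{-v}$. Outside an event of probability $Le^{-4L^2}$ we therefore have, for all $f$ and $\rho$,
$$
\#\{j:|f(a_j)|>\rho\}\le\frac{2Bn}N\#\{|f|>\rho/2\}+CL^2/\rho^2 .
$$
Now use $f^2\le n^{-1}+\sum_\rho4\rho^2\mathbf 1\{|f|>\rho\}$ and $\sum_\rho\rho^2\mathbf 1\{|f|>\rho/2\}\le6f^2$. ∎

The operator $T$ is a Fourier multiplier, and (3) gives $\|T\|\le4L$ on $\mathcal G$. In the next lemma it matters that $\mathcal G$ does not depend on $y$ or $\Psi$, so that its failure is counted only once in later union bounds.

**Lemma 2.** *Let $y:G\to\mathbb R$ satisfy $\|y\|_2\le2$ and $\|\hat y\|_\infty\le\delta$. Let $\Psi:L^2(G;\mathbb R)\to\mathbb R$ have a gradient that is bounded by $\beta$ and $\beta$-Lipschitz. Then, with $C=C(B)$, for all $v>0$,*
$$
P_S\big(\mathcal G,\ |\Psi(Ty)-E_S\Psi(Ty)|>v\big)\le2\exp\Big(-\frac{v^2}{C\beta^2L^7(\delta^2+1/n)}\Big).
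$$

**Proof.** We may take $\beta=1$. Put
$$
v_j=w_jy(a_j+\cdot)-E_Sw_1y(a_1+\cdot),\qquad R_j=n^{-1/2}\sum_{i\le j}v_i,\qquad\Psi_j(z)=E_S\Psi(z+R_n-R_j).
$$
Then $\|v_j\|_2\le4$, and $\Psi_j(R_j)$ is the Doob martingale of $\Psi(Ty)$. By Taylor's formula its differences are
$$
\Delta_j=n^{-1/2}\langle F_j,v_j\rangle+O(1/n),\qquad F_j=\nabla\Psi_j(R_{j-1}).
$$

For $F\in L^2(G;\mathbb R)$, the function $f(a)=\langle F,y(a+\cdot)\rangle$ satisfies $\|f\|_2\le\delta\|F\|_2$ and $\|\hat f\|_1\le2\|F\|_2$. Hence $E_S\langle F,v_1\rangle^2\le B\delta^2\|F\|_2^2$, and the predictable quadratic variation is at most $C(\delta^2+1/n)$. Moreover, (4) gives on $\mathcal G$
$$
\sum_j\langle F,v_j\rangle^2\le C(n\delta^2+L^3)\|F\|_2^2\quad\text{for all }F.\tag{5}
$$

We cannot apply (5) directly, because $F_j$ varies with $j$. However, it varies slowly. By (3), $\|R_j-R_i\|_2\le8L\sqrt{|j-i|/n}$ on $\mathcal G$. Also,
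$$
\sup_z\|\nabla\Psi_j(z)-\nabla\Psi_i(z)\|_2\le E_S\|R_j-R_i\|_2\le4\sqrt{|j-i|/n}.
$$
Thus $\|F_j-F_i\|_2\le12L\sqrt{|j-i|/n}$ on $\mathcal G$.

Let $j_r$ be the first index of the dyadic block of length $2^r$ that contains $j$. Write
$$
F_j=F_1+\sum_{r\ge0:\,2^r<n}(F_{j_r}-F_{j_{r+1}}).
$$
The $r$th difference is constant on each of at most $2n/2^r$ blocks, and its squared norm is at most $CL^22^r/n$. Apply (5) on each block, and then Minkowski's inequality over the $O(L)$ values of $r$. This gives
$$
\sum_j\langle F_j,v_j\rangle^2\le CL^4(n\delta^2+L^3).
$$
Therefore $\sum_j\Delta_j^2\le CL^7(\delta^2+1/n)$ on $\mathcal G$, and Lemma A2 completes the proof. ∎

### 7.2. Proof of Proposition 1

We may assume $qN\ge1$, since otherwise $x=0$. Put $\theta=1/\varepsilon$. By scaling, it suffices to consider $\|x\|_2\le1$ and, in (ii), to compare $e^{i\theta Tx}$ with $e^{-\theta^2V_x/2}$. Constants $C$ now depend only on $B$ and $\theta$. Let $J\ge2$ be an integer, to be chosen at the end, and put
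$$
c=20J+100,\qquad Q=L^{10},\qquad\delta_k=\sqrt q\,Q^{-k}.
$$
Let $\bar k$ be the least $k$ with $N\delta_k^2\le Q^{-2}$. Then $1\le\bar k\le L$.

**Step 1 (Frequency bands).** Since $\|x\|_1\le\sqrt q$, the function $\hat x$ is a convex combination of the functions $\chi\mapsto\pm\sqrt q\,\bar\chi(a)$. Lemma A1 provides approximants $z_k$, taken from fixed lists, with $\|\hat x-z_k\|_\infty\le\delta_{k+1}$. The tuple $(z_1,\dots,z_k)$ takes at most $e^{\mathcal E_k}$ values, where $\mathcal E_k=CL^2Q^{2k+2}$. For $1\le k\le\bar k$, define
$$
\Lambda_k=\bigcup_{l\le k}\{|z_l|>\delta_l\},\qquad\hat y_k=z_k\mathbf 1_{\Lambda_k\setminus\Lambda_{k-1}},
$$
with $\Lambda_k=\emptyset$ for $k\le0$. The functions $y_k$ are real and have disjoint spectra.

We have $|\hat x|\ge\delta_k/2$ on $\Lambda_k$ and $|\hat x|\le2\delta_k$ off $\Lambda_k$. In particular, $|\hat x-\hat y_k|\le2|\hat x|/Q$ on $\Lambda_k\setminus\Lambda_{k-1}$. It follows that
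$$
|\Lambda_k|\le\frac4{\delta_k^2},\qquad\|\hat y_k\|_\infty\le3\delta_{k-1},\qquad\Big\|x-\sum_ky_k\Big\|_2\le\frac3Q,\qquad\sum_k\|y_k\|_2^2\le4.\tag{6}
$$

Minimality of $\bar k$ gives $\mathcal E_{\bar k}\le CL^2Q^6qN$. Suppose that $1\le l\le k\le\bar k$, and that either $k-l<J$ or $\delta_{l-1}^2\le Q^{2J}/n$. Then
$$
\mathcal E_k(\delta_{l-1}^2+1/n)\le CL^2Q^{2J+6}\,q\max(1,N/n)\le L^{-20}.\tag{7}
$$
In the union bounds below we use only tuples $(z_1,\dots,z_k)$ that arise from some $x$.

**Step 2 (Proof of (i)).** Apply Lemma 2 to $y_k$, with $\Psi(z)=(L^{-2}+\|z\|_2^2)^{1/2}$, $\beta=L$ and $v=1/L$. By (7) with $l=k$, the exponent is at least $L^9\mathcal E_k/C$. A union bound and (2) show that on $\mathcal G$, apart from an event of probability at most $e^{-3L^2}$,
$$
\|Ty_k\|_2\le\|y_k\|_2+2/L\quad\text{for all }x\text{ and }k.
$$
The functions $Ty_k$ are orthogonal. Hence, for every set $I$ of indices,
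$$
\Big\|T\sum_{k\in I}y_k\Big\|_2\le\Big\|\sum_{k\in I}y_k\Big\|_2+2L^{-1/2}.\tag{8}
$$
Together with (6) and $\|T\|\le4L$, this proves (i).

**Step 3 (Gaps).** Choose a residue class modulo $J$ over which $\sum\|y_k\|_2^2\le4/J$. Call $k\in\{1,\dots,\bar k\}$ a *gap* if it lies in this class and $\delta_k^2\ge1/n$. The other indices split into maximal intervals, called *runs*. Let $e_1,e_2,\dots$ be the sums of the $y_k$ over the successive runs. Put $e=\sum_re_r$ and $e_{<r}=\sum_{r'<r}e_{r'}$. By (6) and (8),
$$
\|x-e\|_2+\|T(x-e)\|_2\le4J^{-1/2}+o(1).\tag{9}
$$

Every run $[l,k]$ satisfies (7). Indeed, if $k-l\ge J$, the run contains a member $k'\le l+J-1$ of the residue class. Since $k'$ is not a gap, $\delta_{k'}^2<1/n$, and so $\delta_{l-1}^2\le Q^{2J}/n$.

If the $r$th run starts at $l$, then $e_{<r}$ has spectrum in $\Lambda_{l-2}$. Either this set is empty or $l-1$ is a gap. In both cases
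$$
|\Lambda_{l-2}|\,(\delta_{l-1}^2+1/n)\le8/Q^2=8L^{-20}.\tag{10}
$$
In particular, $\|\widehat{e_{<r}e_r}\|_\infty\le\|\hat e_{<r}\|_1\|\hat e_r\|_\infty\le C/Q$. By (2), the variances of the runs nearly add:
$$
\Big\|V_e-\sum_rV_{e_r}\Big\|_2\le CL/Q.\tag{11}
$$

**Step 4 (Normal approximation on average over designs).** For a fixed $y$, put $\Phi_y(t)=E_Se^{i\theta Ty(t)}$ and $\Gamma_y(t)=e^{-\theta^2V_y(t)/2}$. Use Lindeberg's replacement at each $t$, and use (2) to bound the squared mean of the summands. This gives
$$
\|\Phi_y-\Gamma_y\|_1\le C\big(n^{-1/2}\|y\|_\infty\|y\|_2^2+\|\hat y\|_\infty^2\big).\tag{12}
$$
By (2), both $y\mapsto\Phi_y$ and $y\mapsto\Gamma_y$ are Lipschitz from bounded subsets of $L^2$ into $L^1$.

Let $k_*$ be the last gap and $y_*=\sum_{k<k_*}y_k$. If there is no gap, put $k_*=0$ and $y_*=0$. Since $|\Lambda_{k_*-1}|\le4n/Q^2$, the function $y_*$ and all runs before $k_*$ are bounded by $4\sqrt n/Q$. At most one run follows $k_*$. Its sum lies within $2J^{-1/2}+3/Q$ of $x-y_*$ in $L^2$, and
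$$
\|x-y_*\|_\infty\le\sqrt n\,(1/c+4/Q).
$$
All these functions have Fourier coefficients bounded by $4\sqrt q$. Applying (12) to the earlier runs and to $x-y_*$, we obtain
$$
\sum_r\|\Phi_{e_r}-\Gamma_{e_r}\|_1\le CJ^{-1/2}+o(1).\tag{13}
$$

**Step 5 (Replacing one run at a time).** We have the telescoping identity
$$
\mathbf 1_{G_0}\Big(e^{i\theta Te}-\prod_r\Gamma_{e_r}\Big)=\sum_rF_r\,\big(e^{i\theta Te_r}-\Gamma_{e_r}\big),\qquad F_r=\mathbf 1_{G_0}\,e^{i\theta Te_{<r}}\prod_{r'>r}\Gamma_{e_{r'}}.\tag{14}
$$
The multiplier $F_r$ depends on the design and on all of $x$. We approximate it from a short deterministic list.

Fix the run $[l,k]$ and the tuple $(z_1,\dots,z_k)$. These determine $e_r$ and $\Lambda_{l-2}$. The two nontrivial factors of $F_r$ are treated as follows.

- By (8), $Te_{<r}$ lies in the ball of radius $3$ of the space of real functions with spectrum in $\Lambda_{l-2}$. This ball has an $L^{-2}$-net in $L^2(G)$ with at most $e^{L|\Lambda_{l-2}|}$ elements.
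- Put $\mathsf w(a)=NE_S[w_1^2;\,a_1=a]\le B$. The function $\sum_{r'>r}V_{e_{r'}}$ lies in the convex hull of the functions $\pm4\mathsf w(a-\cdot)$. By Lemma A1 it is uniformly within $L^{-2}$ of one of $e^{CL^6}$ fixed functions, which we may replace by their positive parts.

Thus $F_r$ is within $CL^{-2}$, in $L^2(G)$, of a function $F$ with $|F|\le1$, taken from a list that does not depend on the design. For a given $[l,k]$, the number of pairs $(e_r,F)$ is at most $e^{\mathcal E}$, where (7) and (10) allow the choice
$$
\mathcal E=\frac{CL^{-19}}{\delta_{l-1}^2+1/n}\ge L^2.
$$

Apply Lemma 2 to $e_r$ and to the real and imaginary parts of $z\mapsto N^{-1}\sum_tF(t)e^{i\theta z(t)}$, with $\beta=\theta^2$ and $v=L^{-2}$. The exponent is at least $L^8\mathcal E/C$. There are at most $L^2$ choices of $[l,k]$. Outside a further event of probability at most $e^{-3L^2}$, we therefore have
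$$
\Big|\frac1N\sum_tF_r(t)\big(e^{i\theta Te_r(t)}-\Phi_{e_r}(t)\big)\Big|\le CL^{-2}\quad\text{for all }x\text{ and }r.
$$

There are at most $L$ runs. Combining the last bound with (2), (9), (11), (13) and (14), the quantity in (ii) is at most $CJ^{-1/2}+o(1)$. Choose $J$ large, and then $n_0$. ∎

### 7.3. Proof of Theorem 1

Decreasing $\ell$ enlarges $\Xi(q,\ell)$, so we may assume $n\ell^d\le1$. By (1), $\ell^d\ge n^{-2}$.

**Step 1 (Discretization).** Put $M=\lceil L^{3/\gamma}/\ell\rceil$ and $[s]=\lfloor Ms\rfloor/M$. Define $\mathbb G'\xi$ and $V'(\xi)$ by replacing $\xi(s)$ with $\xi([s])$. Then
$$
\mathbb E|V(\xi)-V'(\xi)|\le C(M\ell)^{-\gamma/2}=o(1).
$$

Let $\Sigma$ be the spectral measure of the continuous positive definite function $\mathbb E\langle\xi(s),\xi(0)\rangle$. Averaging the increment bound over $s\in[-1/R,1/R]^d$ gives
$$
\int\min(1,|\kappa|^2/R^2)\,\Sigma(d\kappa)\le C(R\ell)^{-\gamma}\quad\text{for all }R>0.\tag{15}
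$$
Furthermore, $\mathbb E\|\mathbb G\xi-\mathbb G'\xi\|^2=\int|D|^2d\Sigma$, where $D(\kappa)$ is $\mathbb G$ applied to the function $e^{i\kappa\cdot s}-e^{i\kappa\cdot[s]}$.

The function $D$ depends only on the design. It is bounded by $4\sqrt n$ and is $C\sqrt n$-Lipschitz. Apply Hoeffding's inequality on a grid of mesh $1/n$ in the ball $|\kappa|\le R_0:=n^{2/\gamma}/\ell$. This grid has polynomially many points. With probability at least $1-e^{-2L^2}$ we get
$$
|D(\kappa)|\le CL\min(1,|\kappa|/M)+Cn^{-1/2}\quad\text{for }|\kappa|\le R_0.
$$
Using (15) with $R=M$ and with $R=R_0$, we obtain, for all $\xi\in\Xi(q,\ell)$,
$$
\mathbb E\|\mathbb G\xi-\mathbb G'\xi\|^2\le C/L.\tag{16}
$$

**Step 2 (Averaging over translations).** Take
$$
G=(\mathbb Z/2M\mathbb Z)^d,\qquad G_0=\{0,\dots,M-1\}^d,\qquad a_j=\lfloor MU_j\rfloor,\qquad w_j=w(U_j).
$$
Then $N\le CL^{3d/\gamma}\ell^{-d}\le n^3$. For any fixed $\varepsilon'>0$ and $c$ large enough, Proposition 1 applies with $2^dB$, $\varepsilon'$ and $Lq$ in place of $B$, $\varepsilon$ and $q$. Fix a design for which its conclusions and (16) hold.

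For $\xi\in\Xi(q,\ell)$, put $x(a)=\xi(a/M)$ for $a\in\{0,\dots,2M-1\}^d$. If $t\in G_0$, no wrap-around occurs in $a_j+t$. By stationarity, $Tx(t)$ then has the law of $\mathbb G'\xi$, and $V_x(t)$ has the law of $V'(\xi)$. By Markov's inequality, $x$ is supported on at most $LqN$ points with $\mathbb P$-probability at least $1-1/L$.

Apply Proposition 1(i) to each coordinate of $x$, and average over $t\in G_0$. This gives
$$
\mathbb E\min(1,\|\mathbb G'\xi\|^2)\le2^{d+2}\,\mathbb E\|\xi(0)\|^2+1/L,
$$
and (i) follows from (16).

For (ii), let $|\theta|\le1/\varepsilon$. Then $\|\theta x\|_2\le1/\varepsilon'$ except with probability at most $(\varepsilon'/\varepsilon)^2$. For $c$ large enough, $\theta x$ also meets the sup-norm condition of Proposition 1(ii). Therefore
$$
\big|\mathbb Ee^{i\theta\mathbb G'\xi}-\mathbb Ee^{-\theta^2V'(\xi)/2}\big|\le2^d\varepsilon'+2(\varepsilon'/\varepsilon)^2+2/L .
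$$
Choose $\varepsilon'$ small and use Step 1. ∎

### 7.4. Proof of Proposition 2

Let $I=[0,\ell)^d$, and let $U_0$ be uniform on $[0,1)^d$ and independent of everything else.

**(i)** We build the field from the reflected design:
$$
F(s)=\sum_j\mathbf 1\{s+U_j\in I+\mathbb Z^d\},\qquad\xi_n(s)=(2n\ell^d)^{-1/2}F(s+U_0).
$$
This field is stationary and is nonzero with probability at most $n\ell^d$.

Covering the torus by $C\ell^{-d}$ overlapping cubes of side $2\ell$ shows that $P_S(\sup F\ge r)\le C\ell^{-d}(2^dn^{-a})^r$. So $\sup F\le C$ with probability tending to one. On that event,
$$
\int|F(\cdot+s)-F|^2\le C\int|F(\cdot+s)-F|\le Cn\ell^{d-1}|s|,
$$
which is the required increment bound. The off-diagonal part of $\int F^2$ has mean at most $(n\ell^d)^2$. Hence $V(\xi_n)=\mathbb E\xi_n(0)^2\to\frac12$ in $P_S$-probability.

Next,
$$
\mathbb G\xi_n=(2n^2\ell^d)^{-1/2}\Big(\sum_{i,j=1}^n\mathbf 1\{U_i+U_j+U_0\in I+\mathbb Z^d\}-n^2\ell^d\Big).
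$$
The diagonal terms have total mean $n\ell^d\to0$, and every unordered pair is counted twice. Given $U_0$, the indicators with $i<j$ are pairwise independent with mean $\ell^d$. Each is independent of the family of those with disjoint indices. By Lemma A3, their sum is within $4n\ell^d\to0$, in total variation, of a Poisson variable with mean $\binom n2\ell^d\to\infty$. Thus $\mathbb G\xi_n\to N(0,1)$ in distribution under the joint law, which proves (i).

**(ii)** Let $\eta_i$, $i\in\mathbb Z^d$, be i.i.d. symmetric variables in $\{0,\pm1\}$, nonzero with probability $q/(n\ell^d)$. Put
$$
\xi_n(s)=q^{-1/2}\sum_i\eta_i\mathbf 1\{s+U_0-i/k\in I\}.
$$
This field is stationary, has second moment one, and is nonzero with probability $q$. Also $\mathbb P(\xi_n(s)\ne\xi_n(0))\le Cq|s|/\ell$. Hence $\xi_n\in\Xi(q,\ell/C)$.

Given $U_0$, the variable $V(\xi_n)$ has mean one and variance at most $\ell^d/q\to0$. The variable $\sqrt n\int\xi_n$ has mean zero and variance at most $n\ell^d\to0$. Finally, the field vanishes at all grid points except with probability at most $n\ell^d$. So $\mathbb G\xi_n\to0$ in probability. ∎

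### 7.5. Proof of Theorem 2

**Step 1 (Choice of the design).** Let $n'$ be the number of $S_j$, $j\le n$, in the cube $u+b_n[-\frac12,\frac12)^d$. Map this cube affinely onto $[0,1)^d$. Given $n'$, the images $U_j$ are i.i.d. with a density $p_n$ that tends to one uniformly. The spatial weights become $w(U_j)$ for a fixed $w$, and $\ell_n$ becomes $\ell'=\ell_n/(A_nb_n)$. We read all fields in these coordinates.

By Chernoff's bound, $n'/\nu_n\to f_S(u)$ almost surely. Hence $n'\ell'^d\asymp\lambda_n\ell_n^d$ and $\log n'\asymp L$. If $\mathcal P_n$ is nonempty, the Cauchy–Schwarz inequality gives $q_n\tau_n\ge1$, so $n'q_n\to\infty$. Assumption 1 therefore implies (1) eventually, for every $c$.

By the Borel–Cantelli lemma, almost every design has the following property. For each $\varepsilon$, the conclusions of Theorem 1 hold for all large $n$, both with the weight $w$ and with the weight $w^2$. Fix such a design. It suffices to prove convergence along an arbitrary sequence of models from $\mathcal P_n$.

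**Step 2 (Linear statistics).** For a function $f$ on $\mathcal H\times\mathcal Y$, write
$$
\mathsf Mf=\frac1{n'}\sum_jw(U_j)f(Z(U_j)),\qquad\bar w=\int wp_n,
$$
and abbreviate $\mathbb G(f\circ Z)$ to $\mathbb Gf$ and $\mathbb Ef(Z(0))$ to $\mathbb Ef$. Let $f$ be bounded and Hilbert-valued, and let it vanish off $\mathcal B\times\mathcal Y$. Applying (M3) to each coordinate gives
$$
\mathbb E\Big\|\int w\,(f\circ Z-\mathbb Ef)\,p_n\Big\|^2\le C\varepsilon_n\nu_n^{-1}\,\mathbb E\|f\|^2 .\tag{17}
$$

Call a sequence of such functions *admissible* if $f\circ Z/C\in\Xi(q_n,\ell')$ for a fixed $C$. By (M1) and (M2), images of $\zeta/\sqrt{\tau_n}$ under uniformly bounded linear maps are admissible and bounded by $C\varepsilon_n\sqrt{\nu_n}$. For admissible $f$, apply Theorem 1(i) to small multiples of $f$ and use (17). This gives
$$
\sqrt{n'}\,(\mathsf Mf-\bar w\,\mathbb Ef)=\mathbb Gf+o_{\mathbb P}(1)=O_{\mathbb P}(1).\tag{18}
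$$
Both (17) and (18) also hold with $w^2$ in place of $w$.

**Step 3 (Tightness).** Put
$$
\mu_k=\mathbb E[\omega_kg_k],\qquad\xi_k=\tau_n^{-1/2}\omega_k(g_k-\mu_k),\qquad\xi=\sum_k\xi_k\prod_{l\ne k}\mu_l .
$$
The functions $\xi_k$ and $\xi$ are centered and admissible.

Each $\mu_k$ lies in the closed convex hull of the range of $g_k$, which is compact. Multiplication is continuous on uniformly bounded subsets of $H$. So all the functions $g_k(y)-\mu_k$ and $(g_k(y)-\mu_k)\prod_{l\ne k}\mu_l$ lie in one compact set, which does not depend on the model.

Let $\Pi_r$ be finite-rank orthogonal projections increasing to the identity. It follows that $\mathbb E\|(I-\Pi_r)\xi_k\|^2$ and $\mathbb E\|(I-\Pi_r)\xi\|^2$ tend to zero as $r\to\infty$, uniformly in $n$. By Theorem 1(i) and (18), the sequences $\mathbb G\xi_k$ and $\mathbb G\xi$ are tight in $H$. The centered Gaussian elements $\mathsf N_n$ with covariance $\sigma_0^2\,\mathbb E[\xi\otimes\xi]$ are tight for the same reason.

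**Step 4 (Linearization).** By (M4), replacing $Z$ with the observed field changes $\mathsf M\zeta$ by $o_{\mathbb P}(n_{\rm e}^{-1/2})$. By (18), $\mathsf M\omega_k=\bar w+o_{\mathbb P}(1)$. Hence $\hat\mu_k=\sum_jW_{kj}g_k(Y_j)$ satisfies
$$
\sqrt{n_{\rm e}}\,(\hat\mu_k-\mu_k)=\bar w^{-1}\sqrt{\nu_n/n'}\;\mathbb G\xi_k+o_{\mathbb P}(1).
$$

Write
$$
\prod_k\hat\mu_k-\prod_k\mu_k=\sum_k(\hat\mu_k-\mu_k)\prod_{l<k}\hat\mu_l\prod_{l>k}\mu_l.
$$
The multiplier of $\hat\mu_k-\mu_k$ differs from $\prod_{l\ne k}\mu_l$ by a function that is bounded by $2$ and is $o_{\mathbb P}(1)$ in $H$. Multiplication by bounded functions tending to zero in $H$ tends to zero uniformly on compact sets. Step 3 therefore gives
$$
\sqrt{n_{\rm e}}\Big(\prod_k\hat\mu_k-\prod_k\mu_k\Big)=\bar w^{-1}\sqrt{\nu_n/n'}\;\mathbb G\xi+o_{\mathbb P}(1).\tag{19}
$$

It remains to remove tuples with repeated indices. Conditions (M1) and (M4) imply
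$$
\mathbb E\|\zeta(Z_{s,A_n})-\zeta(Z(s))\|^2\le C\varepsilon_n^2\tau_n\tag{20}
$$
in the window. Consequently $\sum_jW_{kj}^2=O_{\mathbb P}(1/n_{\rm e})$, and tuples with a repeated index have total weight $O_{\mathbb P}(1/n_{\rm e})$. Since $|\varphi_\alpha|\le1$, we have uniformly in $\alpha$
$$
\hat r_n(\varphi_\alpha)=\mathrm{Re}\int\alpha\prod_k\hat\mu_k\,d\pi+O_{\mathbb P}(1/n_{\rm e}),\qquad r_h(\varphi_\alpha)=\mathrm{Re}\int\alpha\prod_k\mu_k\,d\pi.\tag{21}
$$

**Step 5 (Identification of the limit).** Fix $v\in H$ and put $f=\langle\xi,v\rangle$. Applying (17) to $f^2$ with the weight $w^2$ gives $\mathrm{Var}\,V(f\circ Z)\le C\varepsilon_n^3$. Since $|f|=o(\sqrt{n'})$, Theorem 1(ii) yields
$$
\mathbb Ee^{i\mathbb Gf}-\exp\Big(-\tfrac12\,\mathbb Ef^2\int w^2p_n\Big)\to0 .
$$
The right side of (19) and $\mathsf N_n$ are thus tight sequences whose characteristic functionals differ by $o(1)$ at each point. A subsequence argument shows that their bounded Lipschitz distance tends to zero.

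The map $F\mapsto(\mathrm{Re}\int\alpha F\,d\pi)_{\|\alpha\|\le1}$ is $1$-Lipschitz for the supremum norm. It sends $\mathsf N_n$ to $\mathbb W_n$, because $\mathrm{Re}\int\alpha\xi\,d\pi=\tau_n^{-1/2}\psi_{\varphi_\alpha}$. Together with (21), this proves the theorem. ∎

### 7.6. Proof of Corollary 1

Keep the design of Section 7.5, and take any sequence of models and kernels. Put $f=\psi_\varphi/\sqrt{\tau_n}$. Since $\hat\mu_k-\mu_k=o_{\mathbb P}(1)$,
$$
\sup_y|\hat\varphi_k(y)-\varphi_k(y)|+|\hat r_n(\varphi)-r_h(\varphi)|=o_{\mathbb P}(1).
$$
Regard $\sqrt{n_{\rm e}}\,\hat\sigma_n$ as the Euclidean norm of a vector indexed by $j$. In this vector, replace the estimated quantities by their targets, the denominators of the weights by $n'\bar w$, and the observed field by $Z$. By (20) and $\sum_jW_{kj}^2=O_{\mathbb P}(1/n_{\rm e})$, the norm changes by $o_{\mathbb P}(1)$. The new squared norm is
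$$
\frac{\nu_n}{n'\bar w^2}\cdot\frac1{n'}\sum_jw(U_j)^2f(Z(U_j))^2 .
$$

Since $|f|\le C\varepsilon_n\sqrt{\nu_n}$, the function $f^2/(\varepsilon_n\sqrt{\nu_n})$ is admissible. By (18) with the weight $w^2$, the last display equals $\sigma_0^2\,\mathbb Ef^2+o_{\mathbb P}(1)$. As $\mathbb Ef^2\ge v_0$, Theorem 2 and Slutsky's lemma complete the proof. ∎

## Appendix A

**Lemma A1** (Maurey; see [27]). *Let $N\le n^3$. Let $\mathcal A$ consist of at most $4N$ complex functions, bounded by $R$, on a set of $N$ points. For $0<\delta\le R$, the convex hull of $\mathcal A$ has a $\delta$-net in the supremum norm consisting of at most $\exp(CL^2R^2/\delta^2)$ averages of members of $\mathcal A$.*

This follows by averaging $\lceil CLR^2/\delta^2\rceil$ independent draws from a given convex combination and applying Hoeffding's inequality.

**Lemma A2** (Bercu and Touati [28]). *Let $M$ be a square integrable martingale with $M_0=0$, quadratic variation $[M]$ and predictable quadratic variation $\langle M\rangle$. For $v,s>0$,*
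$$
P\big(|M_n|\ge v,\ [M]_n+\langle M\rangle_n\le s\big)\le2e^{-v^2/(2s)}.
$$

**Lemma A3** (Stein–Chen; see [29]). *Let $I_i$ be indicators with means $p_i$. Suppose that each $I_i$ is independent of $(I_j)_{j\notin B_i}$, where $i\in B_i$. The total variation distance between the law of $\sum I_i$ and the Poisson law with mean $\Lambda=\sum p_i$ is at most*
$$
\Lambda^{-1}\sum_i\Big(\sum_{j\in B_i}p_ip_j+\sum_{j\in B_i\setminus\{i\}}EI_iI_j\Big).
$$

**Lemma A4** (Gebelein and Nelson; see [30]). *Let $(\eta_i,\eta_i')$ be i.i.d. standard Gaussian pairs with correlation $\rho\in[0,1]$. For bounded measurable $f$,*
$$
|\mathrm{Cov}(f(\eta),f(\eta'))|\le\rho\,\mathrm{Var}f(\eta),\qquad E|f(\eta)f(\eta')|\le\|f(\eta)\|_{1+\rho}^2 .
$$
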